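\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[title]{appendix}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fr}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\us}{\underline{s}}
\newcommand{\os}{\overline{s}}

\title{A Limit on the Power of the Goodness-of-fit Test\\ on the Number of Biclusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The goodness-of-fit test of Watanabe and Suzuki selects the number $K$ of disjoint biclusters in a data matrix from the largest singular value of the standardized residuals. For a matrix with sides of order $m$, its guarantee against too few biclusters requires biclusters with $\Omega((K+H)^2m^{3/2+\epsilon})$ entries, where $H$ is the number of submatrices in the background. We show that a constant multiple of $Km$ entries suffices, whatever algorithm localizes the biclusters, if the noise is sub-Gaussian, the group means are separated, and the background contains one submatrix of that size. We then show that the order $Km$ cannot be improved for $3\le K\le m^{1/3-\delta}$. We construct a Gaussian model, with means of size $O(K+\sqrt{\log m})$ and biclusters of order $Km$ entries, in which the exact maximum likelihood fit with $K-1$ biclusters yields a statistic that converges to the Tracy-Widom null distribution. The asymptotic power then equals the significance level. The factor $K$ comes from the estimated standard deviations, and a supplementary statistic removes it.
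\end{abstract}

\section{Introduction}

A bicluster of a relational data matrix $A\in\mathbb{R}^{n\times p}$ is a submatrix whose entries share one distribution, such as a set of genes with a common expression level under a set of conditions. Most localization algorithms take the number $K$ of biclusters as an input. One way to choose it is to test $K_0=0,1,2,\dots$ in turn and to stop at the first accepted value. This procedure is reliable only if every $K_0<K$ is rejected. In this study, we ask how large the biclusters must be for this to happen, when $n,p\propto m$ and $K$ may grow with $m$.

\paragraph{The power of the test on the number of biclusters.}
Watanabe and Suzuki \cite{WS} fit $K_0$ disjoint biclusters and a background, standardize each fitted group, and compare a rescaled largest eigenvalue $T$ with the Tracy-Widom distribution $TW_1$. Their Theorem 3.2 states that $T$ diverges for $K_0<K$, with no condition on the fit, provided that
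\begin{align}\label{eq:old}
n_{\min}p_{\min}=\Omega\left((K+H)^2m^{3/2+\epsilon}\right)\quad\text{for some }\epsilon>0.
\end{align}
Here the background is divided into $H$ submatrices, and $n_{\min}$ and $p_{\min}$ are the smallest row and column sizes among these and the biclusters. Since $(K+H)n_{\min}p_{\min}\le np$, condition (\ref{eq:old}) implies $K=o(m^{1/6})$. We know of no weaker sufficient condition for this test with growing $K$, and of no lower bound that grows with $K$.

\paragraph{Underfitting in regular-grid models.}
The proof in \cite{WS} follows \cite{Lei,WSlbm}. It uses the pigeonhole principle to find one large submatrix with a wrong fitted mean, which costs powers of $K$. Jin et al.\ \cite{JKLW} instead prove that a particular clustering method never splits a true community when too few are fitted. Zhang and Amini \cite{ZA} describe a merged clustering that a chi-square test fails to reject. These studies do not determine whether the dependence on $K$ in (\ref{eq:old}) is an artifact of the proof, or whether it disappears for a good estimator.

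\paragraph{Masking.}
Several outliers can inflate a sample standard deviation until none of them appears unusual. This effect goes back to Pearson and Chandra Sekar \cite{PC}. Our example is a spectral version of it. The outlying rows are nearly orthogonal, so they add much to a variance and little to an operator norm. The positions of the biclusters force the maximum likelihood estimator to include these rows.

\medskip
We obtain three results. They assume separated group means and standard deviations of constant order. Let $N\ge n_{\min}p_{\min}$ be the largest number such that every group, including the background, contains a submatrix with at least $N$ entries.
\begin{itemize}
\item For sub-Gaussian noise, $N\ge CKm$ suffices for rejecting all fits with $K_0<K$ simultaneously (Theorem \ref{th:power}). The heavier tails allowed in \cite{WS} cost a power of $\log m$. The number $H$ plays no role.
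\item For $3\le K\le m^{1/3-\delta}$, there is a Gaussian model with $n_{\min}p_{\min}=\Theta(Km)$ and means of size $O(K+\sqrt{\log m})$ in which $T\rightsquigarrow TW_1$ at $K_0=K-1$ (Theorem \ref{th:example}). The fit is the exact maximizer of the Gaussian profile likelihood, which the algorithm of \cite{WS} is designed to approximate.
\item A supplementary rule, based on unstandardized residuals, detects underfitting as soon as $N/m\to\infty$ faster than an arbitrarily slow sequence chosen by the user, for any $K$. Under consistent localization, it does not change the asymptotic level (Theorem \ref{th:repair}).
\end{itemize}
Thus, for sub-Gaussian noise, $Km$ is the exact order that should replace the right side of (\ref{eq:old}), over a range of growing $K$ wider than (\ref{eq:old}) permits.

Sect.~\ref{sec:setting} describes the model and the test, and Sect.~\ref{sec:main} gives the three theorems. Sect.~\ref{sec:discussion} discusses their limitations, and Sect.~\ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

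\section{Problem setting and statistical model}\label{sec:setting}

A \textit{bicluster structure} $g$ with $K$ biclusters is a partition of the entries into nonempty \textit{groups} $\cI_0,\dots,\cI_K$, where $\cI_k=I_k\times J_k$ for $k\ge1$. The group $\cI_0$ is the background. We observe
\begin{align}
A=P+E,\qquad P_{ij}=b_k,\quad E_{ij}=s_kZ_{ij}\quad\text{for }(i,j)\in\cI_k,
\end{align}
where the $Z_{ij}$ are independent with mean zero and variance one.

Let $\hat g$ be a fitted structure with groups $\hat\cI_0,\dots,\hat\cI_{K_0}$. Let $\hat b_l$ and $\hat s_l^2$ be the sample mean and variance of $A$ on $\hat\cI_l$, both with divisor $|\hat\cI_l|$. The matrices $\hat P$ and $\hat\sigma$ take the values $\hat b_l$ and $\hat s_l$ on $\hat\cI_l$. Set $\hat Z_{ij}=(A_{ij}-\hat P_{ij})/\hat\sigma_{ij}$, with $0/0=0$. The statistic of \cite{WS} is
\begin{align}
T=\frac{\op{\hat Z}^2-a^{\mathrm{TW}}}{b^{\mathrm{TW}}},\quad
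a^{\mathrm{TW}}=(\sqrt n+\sqrt p)^2,\quad
b^{\mathrm{TW}}=(\sqrt n+\sqrt p)\left(\frac1{\sqrt n}+\frac1{\sqrt p}\right)^{1/3}.
\end{align}
The hypothesis $K=K_0$ is rejected if $T\ge t(\alpha)$, the upper $\alpha$ quantile of $TW_1$. The case $K_0<K$ is called \textit{unrealizable}. We write $\mathcal{G}$ for the set of all structures with fewer than $K$ biclusters.

A \textit{least-squares fit} minimizes $\fr{A-\hat P}$ over all structures with $K_0$ biclusters. Equivalently, it maximizes the Gaussian profile likelihood used in \cite{FP,WS}, that is, their criterion with $f(x)=x^2/2$.

\paragraph{Notations.}
An event holds \textit{with high probability} (w.h.p.) if its probability tends to one. For a set $\mathcal{J}$ of entries, $X_{\mathcal{J}}$ is the matrix $X$ with all entries outside $\mathcal{J}$ set to zero, and $\one_{\mathcal{J}}$ is the indicator matrix. The entrywise product is $\circ$, and $\langle X,Y\rangle=\sum_{ij}X_{ij}Y_{ij}$. We repeatedly use
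\begin{align}\label{eq:dual}
|\langle X,Y\rangle|\le\op{X}\sqrt{\operatorname{rank}Y}\,\fr{Y}.
\end{align}
A matrix that is constant on the groups of a structure with $K$ biclusters is a linear combination of the all-ones matrix and $K$ matrices of rank one. Restriction to a submatrix does not increase the rank. We also use that the singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie within $\sqrt a+x$ of $\sqrt b$ with probability at least $1-2e^{-x^2/2}$ \cite{DS}.

\paragraph{Assumptions.}
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $n=C_nm$ and $p=C_pm$ for positive constants $C_n,C_p$, and $m\to\infty$.
\item $\us\le s_k\le\os$ and $\min_{k\ne k'}|b_k-b_{k'}|\ge\Delta$ for positive constants $\us,\os,\Delta$.
\item Either the $Z_{ij}$ have uniformly bounded sub-Gaussian norms, in which case we set $\rho_m=1$, or $\Pr(|Z_{ij}|>x)\le\vartheta^{-1}\exp(-x^\vartheta)$ for a constant $\vartheta>0$ and all $x>1$, in which case we set $\rho_m=(\log m)^{4/\vartheta}$.
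\end{enumerate}
Let $\cS_0$ be a largest submatrix contained in $\cI_0$, let $\cS_k=\cI_k$ for $k\ge1$, and let $N=\min_k|\cS_k|$.

The assumptions of \cite{WS} also include $\max_k|b_k|=O(K)$ and $\max_{k,k'\ge1}|b_k-b_{k'}|=O(1)$. Together with (ii), the second of these forces $K$ to be bounded, so it has to be dropped when $K$ grows. Our sufficient conditions need neither. Our example satisfies the first when $K\ge\sqrt{\log m}$. The consistency assumption of \cite{WS} concerns only $K_0=K$, and places no restriction on the unrealizable case.

\section{The power of the test in the unrealizable case}\label{sec:main}

\subsection{A sufficient condition for every localization algorithm}

\begin{theorem}[Sufficient condition]\label{th:power}
Under the assumptions in Sect.~\ref{sec:setting}, there are $C,c_0>0$, depending only on the constants in those assumptions, such that if $N\ge C\rho_mKm$, then w.h.p.
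\begin{align}
\min_{\hat g\in\mathcal{G}}T\ \ge\ c_0\frac{N}{Km^{1/3}}=\Omega(m^{2/3}).
\end{align}
\end{theorem}

\begin{proof}
Since the fit may depend on the data, we need to control the noise uniformly. Let $\mathcal{V}(\hat g)$ be the space of matrices that are constant on each intersection of a fitted group with one of $\cS_0,\dots,\cS_K,\cI_0\setminus\cS_0$.

\begin{lemma}\label{lm:noise}
Suppose that $K\le m$. There is a constant $C_1$ such that, with $\omega^2=C_1\rho_mKm$, the following hold w.h.p.\ for all $\hat g\in\mathcal{G}$:
\begin{align}
&|\langle E,X\rangle|\le\omega\fr{X}&&\text{for all }X\in\mathcal{V}(\hat g),\label{eq:n1}\\
&\tfrac12\us^2|\hat\cI_l|\le\fr{E_{\hat\cI_l}}^2\le2\os^2|\hat\cI_l|&&\text{whenever }|\hat\cI_l|\ge\omega^2.\label{eq:n2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:noise}.
\end{proof}

The lemma applies because $(K+1)N\le np$ gives $K=O(\sqrt m)$. We work on its event. Let $\epsilon>0$ be sufficiently small in terms of $\us,\os,\Delta$, and take $C\ge C_1/\epsilon^2$, so that $\omega\le\epsilon\sqrt N$. Fix $\hat g\in\mathcal{G}$, put $\lambda=\op{\hat Z}$, and suppose for a contradiction that
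\begin{align}\label{eq:contra}
\lambda\sqrt K\le\epsilon\sqrt N.
\end{align}
Write $N_l=|\hat\cI_l|$, $E_l=E_{\hat\cI_l}$, $D_l=(P-\hat P)_{\hat\cI_l}$, and $R_l=D_l+E_l$. Then $\fr{R_l}^2=\hat s_l^2N_l$. Call the $l$th fitted group \textit{regular} if $\us/2\le\hat s_l\le3\os$, and let $u$ be the number of irregular groups.

\medskip\noindent\textit{Step 1: The irregular groups contain at least $(u+1)N/2$ entries in total.}
There are at most $K-u$ regular groups, and each fitted mean is at distance less than $\Delta/2$ from at most one $b_k$. Hence at least $u+1$ indices $k$ satisfy $|b_k-\hat b_l|\ge\Delta/2$ for every regular $l$.

Fix such a $k$. Let $\mathcal{L}$ be the part of $\cS_k$ covered by regular groups, and let $X=(\operatorname{sign}(P-\hat P))_{\mathcal{L}}\in\mathcal{V}(\hat g)$. The matrix $X\circ\hat\sigma$ is the restriction to $\cS_k$ of a matrix that is constant on the fitted groups, so its rank is at most $K$. By (\ref{eq:dual}) and (\ref{eq:n1}),
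\[
\tfrac\Delta2|\mathcal{L}|\le\langle P-\hat P,X\rangle=\langle\hat Z,X\circ\hat\sigma\rangle-\langle E,X\rangle\le(3\os\lambda\sqrt K+\omega)\sqrt{|\mathcal{L}|}.
\]
Thus $|\mathcal{L}|\le N/2$. The claim follows because the $\cS_k$ are disjoint.

\medskip\noindent\textit{Step 2: Every irregular fitted bicluster has fewer than $N/4$ entries.}
Consider any irregular group with $N_l\ge N/4$. By (\ref{eq:n1}) and (\ref{eq:n2}),
\[
\fr{R_l}^2\ge\fr{E_l}^2-2\omega\fr{D_l}+\fr{D_l}^2\ge\tfrac12\us^2N_l-\omega^2\ge\tfrac14\us^2N_l.
\]
So $\hat s_l\ge\us/2$, and irregularity means that $\hat s_l>3\os$. Then (\ref{eq:n2}) gives $\fr{E_l}\le\frac12\fr{R_l}$. It follows that $\frac12\fr{R_l}\le\fr{D_l}\le\frac32\fr{R_l}$ and $\langle R_l,D_l\rangle\ge\frac12\fr{R_l}^2$. Therefore
\begin{align}\label{eq:large}
\langle\hat Z,D_l\rangle\ge\tfrac13\sqrt{N_l}\,\fr{D_l},\qquad\fr{D_l}\ge\tfrac32\os\sqrt{N_l}.
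\end{align}
If $l\ge1$, then $\operatorname{rank}D_l\le K+1\le2K$. In that case (\ref{eq:dual}) and (\ref{eq:large}) give $\lambda\sqrt{2K}\ge\sqrt N/6$, contrary to (\ref{eq:contra}).

\medskip\noindent\textit{Step 3: The fitted background.}
By Steps 1 and 2, the fitted background is irregular, and
\[
N_0\ge(u+1)N/2-(u-1)N/4=(u+3)N/4.
\]
In particular, $N_0\ge N$ and (\ref{eq:large}) holds for $l=0$. The background is not a submatrix, so we do not bound the rank of $D_0$ itself. Let $D'$ be the sum of $D_l$ over the regular groups. The matrix $D_0+D'$ is obtained from $P-\hat P$ by subtracting the $u-1$ matrices $D_l$ of the irregular biclusters, so its rank is at most $2Ku$. With $x=\fr{D_0}$ and $y=\fr{D'}$, we obtain
\[
\langle\hat Z,D_0+D'\rangle\le\lambda\sqrt{2Ku}\,(x+y)\le3\epsilon\sqrt{N_0}\,(x+y).
\]
On the other hand, summing over the regular groups and using (\ref{eq:n1}),
\[
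\langle\hat Z,D'\rangle=\sum_l\frac{\fr{D_l}^2}{\hat s_l}+\Big\langle E,\sum_l\frac{D_l}{\hat s_l}\Big\rangle\ge\frac{y^2}{3\os}-\frac{2\epsilon\sqrt{N_0}}{\us}\,y.
\]
Combining these two bounds with (\ref{eq:large}) yields
\[
\Big(\frac13-3\epsilon\Big)\frac{3\os}{2}N_0\le\Big(3+\frac2\us\Big)\epsilon\sqrt{N_0}\,y-\frac{y^2}{3\os}\le\frac{3\os}4\Big(3+\frac2\us\Big)^2\epsilon^2N_0,
\]
which is false for small $\epsilon$.

Hence $\op{\hat Z}^2>\epsilon^2N/K$ for every $\hat g\in\mathcal{G}$. For large $C$, this is at least $2a^{\mathrm{TW}}$. Since $b^{\mathrm{TW}}=\Theta(m^{1/3})$, the theorem follows.
\end{proof}

\subsection{A bicluster structure for which the power equals the level}

\begin{theorem}[Matching example]\label{th:example}
Assume (i), fix $\delta>0$, and let $3\le K\le m^{1/3-\delta}$. There is a constant $c>0$, depending only on $C_n$ and $C_p$, and for all large $m$ a model with $K$ biclusters and standard Gaussian noise, with the following properties.
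\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item $\min_{k\ne k'}|b_k-b_{k'}|\ge1$ and $\max_k|b_k|=O(K+\sqrt{\log m})$.
\item The background can be divided into $K+2$ submatrices. These and the biclusters all have at least $\sqrt{cKm}/4$ rows and at least $\sqrt{cKm}/4$ columns.
\item For the least-squares fit with $K_0=K-1$, we have $T\rightsquigarrow TW_1$.
\end{enumerate}
Consequently, the power at $K_0=K-1$ tends to $\alpha$, and the sequential test with least-squares fits selects fewer than $K$ biclusters with probability at least $1-\alpha-o(1)$.
\end{theorem}

\begin{proof}
The constant $c$ is chosen small in Lemma \ref{lm:tw}, and then a constant $L\ge1200$ is chosen large in Lemma \ref{lm:ls}. Put
\[
r=K-2,\quad\ell=\lfloor\sqrt{cKm}\rfloor,\quad\beta=L\max\{r,\sqrt{\log m}\},\quad t=\lceil\ell/\beta^2\rceil,\quad v=\lceil\ell/r\rceil.
\]
The bound on $K$ gives $\beta^2\log m=o(\ell)$, $\ell=o(m^{2/3})$, and $r\ell=o(m)$. In particular, $t\le2\ell/\beta^2$ and $v\le\min\{\ell,2\ell/r\}$ for large $m$.

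Partition the rows into sets $U_1,\dots,U_{r+1}$ of size $\ell$, sets $V_1,\dots,V_r$ of size $t$, and the remainder $U_0$. Partition the columns into a set $B$ of size $\ell$, sets $Q_1,\dots,Q_r$ of size $v$, a set $Q_{r+1}$ of size $9\ell$, and the remainder $Q_0$. Write $V=V_1\cup\dots\cup V_r$ and $Q=Q_1\cup\dots\cup Q_r$.

Given subsets $B_1,\dots,B_r$ of $B$, let $x_k\in\mathbb{R}^B$ equal $\beta+k$ on $B_k$ and $-\beta$ elsewhere. We choose the subsets so that, for $k\ne k'$,
\begin{align}\label{eq:design}
\frac\ell3\le|B_k|\le\frac{2\ell}3,\quad|B_k\cap B_{k'}|\ge\frac\ell5,\quad|B_k\triangle B_{k'}|\ge\frac\ell3,\quad\op{(x_1,\dots,x_r)}\le2\beta\sqrt\ell.
\end{align}
To see that this is possible, put each column of $B$ in $B_k$ independently with probability $\beta/(2\beta+k)\in[0.49,0.5]$. The entries of $x_k$ then have mean zero. By Hoeffding's inequality, w.h.p.\ the first three conditions hold and $|\langle x_k,x_{k'}\rangle|=O(\beta^2\sqrt{\ell\log m})$ for all $k\ne k'$. Since $\|x_k\|\le1.01\beta\sqrt\ell$ and $r\sqrt{\ell\log m}=o(\ell)$, Gershgorin's theorem for the Gram matrix gives the last condition.

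The background has mean $b_0=-\beta$, and the biclusters are
\begin{align}
\cI_k&=(U_k\cup V_k)\times(B_k\cup Q_k),&b_k&=\beta+k\quad(1\le k\le r),\nonumber\\
\cI_{r+1}&=(U_{r+1}\cup V)\times Q_{r+1},&b_{r+1}&=0,\\
\cI_{r+2}&=U_{r+1}\times B,&b_{r+2}&=1.\nonumber
\end{align}
They are disjoint, and (a) holds. As $P$ takes $K+1$ distinct values, it has no representation with fewer biclusters. The background is the disjoint union of the $r$ submatrices $(U_k\cup V_k)\times((B\setminus B_k)\cup(Q\setminus Q_k))$ and
\[
(U_1\cup\dots\cup U_r)\times Q_{r+1},\quad U_{r+1}\times Q,\quad U_0\times(B\cup Q\cup Q_{r+1}),\quad\{1,\dots,n\}\times Q_0.
\]
All sides are at least $\ell/3$, which proves (b).

Let $g^*$ be the structure with the $K-1$ biclusters $\cI_k^*=I_k^*\times J_k^*$ given by
\begin{align}
\cI_k^*=U_k\times(B_k\cup Q_k)\quad(1\le k\le r),\qquad\cI^*_{r+1}=(U_{r+1}\cup V)\times(B\cup Q_{r+1}).
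\end{align}
It merges the last two biclusters, and the merged group also contains the strip $V\times B$, whose mean rows are the $x_k$. This strip raises the variance of the group to order $K$, while the operator norm of the residuals in the group stays of order $\ell$. After standardization, the misfit has norm of order $\ell/\sqrt K\approx\sqrt{cm}$, which is too small to affect the limit of $T$. The next two lemmas show that this is the fit actually obtained, and make the last statement precise.

\begin{lemma}\label{lm:ls}
For every $c>0$ and all sufficiently large $L$, the least-squares fit with $K-1$ biclusters equals $g^*$ w.h.p., up to the labels.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:ls}.
\end{proof}

\begin{lemma}\label{lm:tw}
There is $c>0$, depending only on $C_n$ and $C_p$, such that for every $L\ge1200$ the statistic $T$ computed from $g^*$ converges in law to $TW_1$.
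\end{lemma}
\begin{proof}
See Appendix \ref{ap:tw}.
\end{proof}

The two lemmas prove (c). Whenever $K_0=K-1$ would be accepted, the sequential test stops at or before that value, which gives the last assertion.
\end{proof}

\subsection{A supplementary statistic that removes the factor $K$}

Define
\begin{align}
S=\max_{0\le l\le K_0}\op{(A-\hat P)_{\hat\cI_l}},
\end{align}
and fix any sequence $\tau_m$ with $\tau_m/\sqrt m\to\infty$. The modified test rejects if $T\ge t(\alpha)$ or $S\ge\tau_m$.

\begin{theorem}[Modified test]\label{th:repair}
Under the assumptions in Sect.~\ref{sec:setting}, the following hold for any sequence $K$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item If $K_0=K$ and $\Pr(\hat g=g)\to1$, the modified and original tests agree w.h.p.
\item If $N/\tau_m^2\to\infty$, then w.h.p.\ the modified test rejects every $\hat g\in\mathcal{G}$.
\end{enumerate}
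\end{theorem}

\begin{proof}
By Lata{\l}a's theorem \cite{Lat}, an $n\times p$ matrix with independent centered entries and bounded fourth moments has expected operator norm $O(\sqrt m)$. This applies to $E$ and $E_{\cI_0}$. If $\hat g=g$, each bicluster contributes at most $2\op{E}$ to $S$, and the background contributes at most $\op{E_{\cI_0}}+O_p(1)$. This proves (a).

For (b), fix $\hat g\in\mathcal{G}$. We first use the covering argument familiar from Cartan's lemma to find $k$ such that, for every $j$, the $j$th closest fitted mean is at distance at least $j\Delta/4$ from $b_k$. If there were no such $k$, each $b_k$ would be the center of an open interval of radius $j_k\Delta/4$ containing at least $j_k\ge1$ fitted means. Select disjoint intervals greedily, in decreasing order of radius. Every true mean is then at distance less than $j_k\Delta/2$ from some selected center $b_k$. An open interval of length $j_k\Delta$ contains at most $j_k$ true means. Summing over the selected intervals gives $K+1\le\sum j_k\le K_0+1$, a contradiction.

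For this $k$, put $d_l=b_k-\hat b_l$. Then $|d_l|\ge\Delta/4$ and $\sum_ld_l^{-2}\le27/\Delta^2$. Let $S'=S+\op{E}$. For $l\ge1$, the set $\mathcal{B}_l=\cS_k\cap\hat\cI_l$ is a submatrix. Taking the inner product of $(A-\hat P)_{\hat\cI_l}$ with $\one_{\mathcal{B}_l}$ gives $|d_l|\sqrt{|\mathcal{B}_l|}\le S'$. Hence $\mathcal{B}=\bigcup_{l\ge1}\mathcal{B}_l$ satisfies
\[
|\mathcal{B}|\le27S'^2/\Delta^2.
\]
If $|\mathcal{B}|\ge|\cS_k|/2$, then $S'\ge\Delta\sqrt{N/54}$. Otherwise, we use the identity
\[
d_0|\cS_k\setminus\mathcal{B}|=\langle(A-\hat P)_{\hat\cI_0},\one_{\cS_k}\rangle-\langle E,\one_{\cS_k}\rangle+\langle E,\one_{\mathcal{B}}\rangle.
\]
By Chebyshev's inequality, $\fr{E_{\cS_k}}^2\le2\os^2|\cS_k|$ for all $k$, except with probability $O((K+1)/N)=O(np/N^2)=o(1)$. The Cauchy-Schwarz inequality for the last term of the identity then gives
\[
\frac\Delta8|\cS_k|\le\Big(1+\frac{\sqrt{54}\,\os}{\Delta}\Big)S'\sqrt{|\cS_k|}.
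\]
In both cases $S'=\Omega(\sqrt N)$, uniformly in $\hat g$. Since $\op{E}=O_p(\sqrt m)$, part (b) follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem \ref{th:example} concerns the global optimum of the fitting criterion, so better optimization cannot remove the failure. The failure is not inherent in the data either. By Theorem \ref{th:repair}, when $K\to\infty$, the same fit is rejected by the modified test with $\tau_m=K^{1/4}\sqrt m$.

The order $Km$ is a worst case over bicluster structures, and particular structures may need less. We have not identified the best constant. For $K$ beyond $m^{1/3-\delta}$, Theorem \ref{th:power} remains valid, but we have no matching example. The misfit in our construction has rank of order $K$, and our bound on its effect on the spectral edge then ceases to be negligible. We also do not know whether the factor $\rho_m$ is needed for noise that is not sub-Gaussian.

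\section{Conclusion}\label{sec:conclusion}

For sub-Gaussian noise, separated means, and $3\le K\le m^{1/3-\delta}$, the group size needed to guarantee the power of the test in \cite{WS} has exact order $Km$. Above this order, every underfitted structure is rejected. At a small constant multiple of it, the maximum likelihood fit can miss a bicluster while the statistic keeps its null limit. Checking the unstandardized residuals of each fitted group removes the dependence on $K$.

\begin{appendices}

\section{Proof of Lemma \ref{lm:noise}}\label{ap:noise}

\begin{proof}
We have $|\mathcal{G}|\le2^{(n+p)K}$ and $\dim\mathcal{V}(\hat g)\le K(K+2)\le3Km$. Suppose that the $Z_{ij}$ have sub-Gaussian norms at most $\kappa\ge1$. For a fixed $X$ with $\fr{X}=1$ and a fixed set $\mathcal{J}$, the Hoeffding and Bernstein inequalities \cite[Chapter 2]{Ver} give
\begin{align*}
\Pr\big(|\langle E,X\rangle|>\omega/2\big)&\le2\exp(-c_1\omega^2/\kappa^2),\\
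\Pr\Big(\big|\fr{E_{\mathcal{J}}}^2-\mathbb{E}\fr{E_{\mathcal{J}}}^2\big|>\us^2|\mathcal{J}|/4\Big)&\le2\exp(-c_1|\mathcal{J}|/\kappa^4),
\end{align*}
where $c_1>0$ depends only on $\us$ and $\os$. For each $\hat g$, apply the first bound to a $1/2$-net of the unit sphere of $\mathcal{V}(\hat g)$, of size at most $5^{3Km}$. Apply the second to the fitted groups with at least $\omega^2$ entries. There are $\exp(O(Km))$ events in total, so a union bound proves the lemma when $\omega^2$ is a large multiple of $\kappa^4Km$.

Under the second tail condition, let $\kappa=(4\log m)^{1/\vartheta}$. Then $\Pr(|Z_{ij}|>\kappa)=O(m^{-4})$, so w.h.p.\ truncation at $\kappa$ changes no entry. By the Cauchy-Schwarz inequality, the truncated variables have means $O(m^{-2})$ and variances $1+o(1)$. Their centered versions have sub-Gaussian norms $O(\kappa)$, and the preceding argument applies to them. Centering changes the matrix by $O(1/m)$ in Frobenius norm, which is absorbed by the constants in (\ref{eq:n1}) and (\ref{eq:n2}).
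\end{proof}

\section{Proof of Lemma \ref{lm:ls}}\label{ap:ls}

\begin{proof}
Here $E=Z$. We work on the event that $\op{Z}\le2(\sqrt n+\sqrt p)$ and $\max_{ij}|Z_{ij}|\le3\sqrt{\log m}\le\beta/400$, which holds w.h.p. Note that a least-squares fit minimizes the squared error jointly over structures and group values.

For $0\le k\le r+1$, let $\mu_k$ be the common row of $P$ on $U_k$. For $1\le k\le r$, let $\nu_k$ be the common row on $V_k$. By (\ref{eq:design}) and $|Q_{r+1}|=9\ell$,
\begin{align}\label{eq:margin}
\|\mu_k-\mu_{k'}\|\ge\beta\sqrt\ell\ \ (k\ne k'),\qquad
\|\nu_k-\mu_{k'}\|\ge3\beta\sqrt\ell\ \ (k'\le r),\qquad
\|\nu_k-\mu_{r+1}\|\le2.3\beta\sqrt\ell.
\end{align}
For the last bound, the difference is at most $1.01\beta$ on $B$, at most $2.01\beta$ on $Q_k$, and zero elsewhere.

\medskip\noindent\textit{Step 1: The total error.}
Let $P^*$ take the value $b_k$ on $\cI_k^*$ for $0\le k\le r+1$. Then $\fr{P-P^*}^2\le\ell^2+5.1rt\beta^2\ell\le12r\ell^2$. By optimality and (\ref{eq:dual}),
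\[
\fr{P-\hat P}^2-\fr{P-P^*}^2\le2\langle Z,\hat P-P^*\rangle\le2\sqrt{2K}\op{Z}\big(\fr{P-\hat P}+\fr{P-P^*}\big).
\]
Hence $\fr{P-\hat P}\le\fr{P-P^*}+2\sqrt{2K}\op{Z}$. Since $Km\le2\ell^2/c$, we obtain $\fr{P-\hat P}^2\le C_2r\ell^2$, where $C_2$ does not depend on $L$. We require $3C_2/L^2\le10^{-4}$.

Choose $i_k\in U_k$ and $j_k\in Q_k$ independently and uniformly, for $0\le k\le r+1$. The expected sum of $(P-\hat P)_{ij}^2$ over the chosen rows is at most $C_2r\ell$. The expected sum over the entries $(i_k,j_{k'})$ is at most $C_2r^2$. By Markov's inequality, some choice makes both sums at most three times these bounds. As $r\le\beta/L$, for this choice and all $k,k'$,
\begin{align}\label{eq:reps}
\|\hat\mu_k-\mu_k\|\le\beta\sqrt\ell/100,\qquad|\hat P_{i_kj_{k'}}-P_{i_kj_{k'}}|\le\beta/10,
\end{align}
where $\hat\mu_k$ is the $i_k$th row of $\hat P$.

\medskip\noindent\textit{Step 2: Counting the fitted biclusters.}
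We use the rank and fooling-set arguments of communication complexity \cite{KN}. The matrix $(P_{i_kj_{k'}})_{k,k'}$ has diagonal entries $b_0,\dots,b_{r+1}$, and all its other entries equal $b_0=-\beta$. Call a fitted group \textit{low} if its value is below $-\beta/2$. By (\ref{eq:reps}), the indicator of the low groups on this submatrix is the all-ones matrix minus $\operatorname{diag}(0,1,\dots,1)$, which has rank $r+2$. There are only $r+1$ fitted biclusters, so the fitted background must be low.

The entries $(i_k,j_k)$, $1\le k\le r+1$, therefore lie in fitted biclusters that are not low. These are distinct, because a bicluster containing two such entries would also contain the low entry $(i_k,j_{k'})$. They account for all the fitted biclusters, which we label $\hat I_k\times\hat J_k\ni(i_k,j_k)$. For the same reason, $i_k\notin\hat I_{k'}$ when $k\ne k'$. Thus $\hat\mu_k$ equals $\hat b_k$ on $\hat J_k$ and $\hat b_0$ elsewhere, where we set $\hat J_0=\emptyset$. Also, $|\hat b_k-b_k|\le\beta/10$ for $0\le k\le r+1$.

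For $k\ge1$, the vectors $\hat\mu_k$ and $\mu_k$ differ by at least $0.9\beta$ at every column of $\hat J_k\triangle J_k^*$. So (\ref{eq:reps}) gives $|\hat J_k\triangle J^*_k|\le\ell/8000$. Any two of the sets $J_k^*$ share at least $\ell/5$ columns, so any two of $\hat J_1,\dots,\hat J_{r+1}$ intersect. As the fitted biclusters are disjoint, their row sets $\hat I_k$ are disjoint. Every row of $\hat P$ is therefore one of $\hat\mu_0,\dots,\hat\mu_{r+1}$.

\medskip\noindent\textit{Step 3: The rows.}
For a row $i$, let $z=k$ if $i\in U_k$, and let $z=r+1$ if $i\in V$. Suppose that the row is fitted by $\hat\mu_{z'}$ with $z'\ne z$. Let $J$ consist of $\hat J_z$, $\hat J_{z'}$, and all columns outside $Q_0$. Then $|J|\le12\ell$, so the noise of row $i$ on $J$ has norm at most $\beta\sqrt\ell/100$. Outside $J$, we have $\hat\mu_z=\hat\mu_{z'}$, and all rows of $P$ agree. By (\ref{eq:margin}) and (\ref{eq:reps}), with norms taken on $J$,
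\[
\|A_{i\cdot}-\hat\mu_{z'}\|-\|A_{i\cdot}-\hat\mu_z\|\ge(0.7-0.04)\beta\sqrt\ell>0.
\]
Reassigning the row to $z$ strictly decreases the squared error. The row sets stay disjoint, and all groups stay nonempty because $i$ is none of the $i_k$. This contradicts optimality, so $\hat I_k=I_k^*$ for all $k\ge1$.

\medskip\noindent\textit{Step 4: The columns.}
The average of $A$ on $I_k^*\times\{j\}$ is within $\beta/10$ of $b_k$ if $j\in J_k^*$, and within $\beta/10$ of $b_0$ otherwise. For $k=r+1$, this uses $|V|/\ell\le2/L^2$. The average is thus strictly closer to $\hat b_k$ than to $\hat b_0$ in the first case, and strictly closer to $\hat b_0$ in the second. Replacing every $\hat J_k$ by $J_k^*$ would strictly decrease the squared error unless they already agree. Hence $\hat g=g^*$.
\end{proof}

\section{Proof of Lemma \ref{lm:tw}}\label{ap:tw}

In this appendix, $Z$ is an $n\times p$ standard Gaussian matrix. We say that a random matrix $X$ \textit{has the null limit} if $(\op{X}^2-a^{\mathrm{TW}})/b^{\mathrm{TW}}\rightsquigarrow TW_1$. We use the following result.

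\begin{theorem}[Lee and Schnelli {\cite[Theorem 2.4 and Remark 2.5]{LS}}]\label{th:ls}
Let $n/p$ be fixed, and let $\Sigma=\operatorname{diag}(\theta_1,\dots,\theta_n)$ be deterministic, with entries bounded away from zero and infinity. Define $\xi\in(0,1/\max_i\theta_i)$, $E_+$, and $\gamma$ by
\[
\frac1p\sum_i\Big(\frac{\theta_i\xi}{1-\theta_i\xi}\Big)^2=1,\quad
E_+=\frac1\xi+\frac1p\sum_i\frac{\theta_i}{1-\theta_i\xi},\quad
\frac1{\gamma^3}=\frac1{\xi^3}+\frac1p\sum_i\Big(\frac{\theta_i}{1-\theta_i\xi}\Big)^3.
\]
If $\limsup\xi\max_i\theta_i<1$, then $\gamma p^{2/3}(\op{\Sigma^{1/2}Z}^2/p-E_+)\rightsquigarrow TW_1$.
\end{theorem}

It follows that $\Sigma^{1/2}Z$ has the null limit if, for some constant $\theta^*$,
\begin{align}\label{eq:sigma}
\tfrac12\le\theta_i\le\theta^*<1+\sqrt{n/p},\qquad\sum_i|\theta_i-1|=o(m^{1/3}).
\end{align}
Indeed, for $\Sigma=I$ the solution is $\xi_0=(1+\sqrt{n/p})^{-1}$. On a fixed neighborhood of $\xi_0$, the three normalized sums differ from their values for $\Sigma=I$ by $o(m^{-2/3})$, and the derivative of the first is bounded away from zero. Hence $\xi=\xi_0+o(m^{-2/3})$, $pE_+=a^{\mathrm{TW}}+o(m^{1/3})$, and $p^{1/3}/\gamma=(1+o(1))b^{\mathrm{TW}}$.

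We extend this to a class of perturbations that may depend on $Z$.

\begin{lemma}\label{lm:stable}
Fix $\eta>0$ with $(1+2\eta^2)^2<1+\sqrt{n/p}$. Let $\mathcal{U}_1\subset\mathcal{U}_2\subset\mathbb{R}^n$ and $\mathcal{W}\subset\mathbb{R}^p$ be deterministic subspaces with $\dim\mathcal{U}_1=o(m^{1/3})$ and $\dim\mathcal{U}_2=\dim\mathcal{W}=h$, where $h\to\infty$ and $h=o(m^{2/3})$. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto $\mathcal{U}_1,\mathcal{U}_2$. Suppose that $M$ is a function of $\Pi_2Z$, with columns in $\mathcal{U}_2$ and rows in $\mathcal{W}$, and that w.h.p.
\[
\op{M}\le\eta\sqrt p,\qquad\op{(I-\Pi_1)M}\le3\sqrt h.
\]
Then $Z+M$ has the null limit.
\end{lemma}

\begin{proof}
By rotation invariance, we may assume that the three subspaces are spanned by initial coordinates. Let $\Gamma$ consist of the first $h$ rows of $Z$, and let $\Gamma_0$ be $\Gamma$ with all but its first $h$ columns set to zero. We regard $M$ as an $h\times p$ matrix and $\Pi_1$ as an $h\times h$ matrix. Put $W=\Gamma\Gamma^\top=pI+W_0$. W.h.p., $\op{\Gamma_0}\le3\sqrt h$ and $\op{W_0}\le5\sqrt{ph}\le p/2$. Consider
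\[
F=(\Gamma+M)(\Gamma+M)^\top-W=(\Gamma_0+M)(\Gamma_0+M)^\top-\Gamma_0\Gamma_0^\top.
\]
In the positive semidefinite order, $MM^\top\preceq2\eta^2p\Pi_1+18hI$ w.h.p., and therefore
\[
-9hI\preceq F\preceq9hI+2MM^\top\preceq4\eta^2p\Pi_1+45hI.
\]
Let $\Lambda=2\eta^2\Pi_1+(50h/p)I$. We have $\Lambda W_0+W_0\Lambda\succeq-\frac p2\Lambda^2-\frac2pW_0^2$ and $\Lambda W_0\Lambda\succeq-\frac p2\Lambda^2$. Thus
\[
(I+\Lambda)W(I+\Lambda)-W\succeq2p\Lambda-50hI\succeq F.
\]
Since $W\succeq pI/2$, we conclude that w.h.p.
\begin{align}\label{eq:sandwich}
(1-18h/p)W\preceq(\Gamma+M)(\Gamma+M)^\top\preceq(I+\Lambda)W(I+\Lambda).
\end{align}

If two $h\times p$ matrices satisfy $XX^\top\preceq YY^\top$, their ordered singular values are comparable, so $X^\top X\preceq OY^\top YO^\top$ for some orthogonal $O$. The last $n-h$ rows of $Z$ are independent of $(\Gamma,M)$, and their law is invariant under right multiplication by $O$. Conditioning on $\Gamma$, we see from (\ref{eq:sandwich}) that the distribution function of $\op{Z+M}$ lies, up to $o(1)$, between those of $\op{\Sigma_\pm^{1/2}Z}$, where
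\[
\Sigma_-=\operatorname{diag}\big((1-18h/p)I_h,I_{n-h}\big),\qquad\Sigma_+=\operatorname{diag}\big((I+\Lambda)^2,I_{n-h}\big).
\]
Both matrices satisfy (\ref{eq:sigma}), because $\dim\mathcal{U}_1+h^2/p=o(m^{1/3})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:tw}]
For $0\le k\le r+1$, let $N_k=|\cI_k^*|$, $\one_k=\one_{\cI_k^*}$, and $Z_k=Z_{\cI_k^*}$. Let $\bar P_k$ and $\bar Z_k$ be the averages of $P$ and $Z$ on $\cI_k^*$, and put $G_k=P_{\cI_k^*}-\bar P_k\one_k$. The residual and the variance of the $k$th group are
\begin{align}\label{eq:var}
R_k=G_k+Z_k-\bar Z_k\one_k,\qquad\hat s_k^2=\frac{\fr{G_k}^2+2\langle G_k,Z\rangle+\fr{Z_k}^2}{N_k}-\bar Z_k^2.
\end{align}
We have $G_k=0$ for $1\le k\le r$.

\medskip\noindent\textit{Step 1: The merged group.}
We have $10\ell^2\le N_{r+1}\le10.1\ell^2$. On this group, $P$ is nonzero only on $U_{r+1}\times B$ and $V\times B$. By (\ref{eq:design}), $\op{P_{\cI^*_{r+1}}}\le\ell+2\beta\sqrt{t\ell}\le4\ell$. It follows that $|\bar P_{r+1}|\sqrt{N_{r+1}}\le4\ell$, and so $|\bar P_{r+1}|\le2$. The entries of $P$ on $V\times B$ have absolute value at least $\beta$. Hence
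\[
\op{G_{r+1}}\le8\ell,\qquad\fr{G_{r+1}}^2\ge rt\ell(\beta-2)^2\ge rN_{r+1}/11.
\]
By (\ref{eq:var}), $\hat s_{r+1}^2=(1+o_p(1))(1+\fr{G_{r+1}}^2/N_{r+1})$. Thus $\hat s_{r+1}^2\ge\max\{1,r/12\}$ w.h.p.

\medskip\noindent\textit{Step 2: The fitted background.}
On $\cI_0^*$, the matrix $P+\beta$ equals $Y=\sum_{k=1}^r(2\beta+k)\one_{V_k\times Q_k}$. These blocks share no rows or columns, so $\op{Y}\le3\beta\sqrt{tv}\le6\ell/\sqrt r$ and $\fr{Y}\le6\ell$. Centering $Y$ on $\cI_0^*$ changes it in Frobenius norm by at most $3\beta rtv/\sqrt{N_0}=O(K/\beta)=O(1)$. Therefore
\[
\op{G_0}\le6\ell/\sqrt r+O(1),\qquad\fr{G_0}\le6\ell,\qquad\hat s_0=1+O_p(K/m).
\]

\medskip\noindent\textit{Step 3: The other standard deviations are negligible.}
Let $\tilde Z=\sum_{k=0}^rR_k+R_{r+1}/\hat s_{r+1}$. For $1\le k\le r$, the group $\cI_k^*$ has both sides of order $\ell$. Gaussian and chi-square tail bounds give
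\[
\max_{1\le k\le r}\op{R_k}=O_p(\sqrt\ell),\qquad\max_{1\le k\le r}|\hat s_k-1|=O_p(\sqrt{\log m}/\ell).
\]
These groups occupy disjoint rows, so the squared operator norm of a sum over them is at most the sum of the squared norms. Writing $Z_0=Z-\sum_{k\ge1}Z_k$, we also obtain $\op{R_0}=O_p(\sqrt m+\sqrt{r\ell})=O_p(\sqrt m)$. Since $K\le m^{1/3-\delta}$,
\begin{align}\label{eq:close}
\op{\hat Z-\tilde Z}=O_p\Big(\sqrt{r\log m/\ell}+K/\sqrt m\Big)=o_p(m^{-1/6}).
\end{align}

\medskip\noindent\textit{Step 4: Application of Lemma \ref{lm:stable}.}
We have $\tilde Z=Z+M$, where
\[
M=\Big[G_0+\frac{G_{r+1}}{\hat s_{r+1}}\Big]-\Big[\sum_{k=0}^r\bar Z_k\one_k+\frac{\bar Z_{r+1}\one_{r+1}}{\hat s_{r+1}}\Big]-\Big(1-\frac1{\hat s_{r+1}}\Big)Z_{r+1}.
\]
Let $\mathcal{U}_1$ be spanned by the indicators of $U_0,\dots,U_{r+1},V_1,\dots,V_r$, so that its dimension is $2r+2=o(m^{1/3})$. Let $\mathcal{U}_2$ contain $\mathcal{U}_1$ and all vectors supported on $I_{r+1}^*$, and let $\mathcal{W}$ contain all vectors that are constant on $Q_0$. Both can be chosen with dimension $h=12\ell$.

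The columns of $M$ lie in $\mathcal{U}_2$ and its rows lie in $\mathcal{W}$. It is a function of the $\bar Z_k$ and $Z_{r+1}$, hence of $\Pi_2Z$. The two brackets have columns in $\mathcal{U}_1$, so w.h.p.\ $\op{(I-\Pi_1)M}\le\op{Z_{r+1}}\le3\sqrt h$. The second bracket has Frobenius norm $O_p(\sqrt K)$, since $\sum_kN_k\bar Z_k^2$ is a chi-square variable with $K$ degrees of freedom. By Steps 1 and 2, and $K\le3r$,
\[
\op{M}\le(6+8\sqrt{12})\frac{\ell}{\sqrt r}+o_p(\sqrt m)\le59\sqrt{cm}+o_p(\sqrt m).
\]
Choose $c=\eta^2C_p/3600$. Then Lemma \ref{lm:stable} shows that $\tilde Z$ has the null limit. By (\ref{eq:close}), $\op{\hat Z}^2-\op{\tilde Z}^2=o_p(m^{1/3})$, so $\hat Z$ has the null limit as well.
\end{proof}

\end{appendices}

\end{document}
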